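\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf\large\MakeUppercase{Iterative Markovian Fitting contracts}\\ \MakeUppercase{by the log-sum inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $\mathcal{X}$ be a finite set, and fix times $0=t_0<t_1<\dots<t_{N+1}=1$ with $N\geq1$, as in \cite{CSBM}. A process is a distribution on the trajectories $(x_0,y,x_1)\in\mathcal{X}^{N+2}$, where $y:=(x_{t_1},\dots,x_{t_N})$. Its marginals and conditionals are denoted by the same letter as the process. Given strictly positive distributions $\mu,\nu$ on $\mathcal{X}$ and a strictly positive Markov process $q$, the Schr\"odinger bridge $p^*$ is the unique solution of
\begin{equation}\label{bridge}
\min_{p\in\Pi_{N+2}(\mu,\nu)}KL(p\|q).
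\end{equation}
Here $KL(p\|q):=\sum p\ln(p/q)$, and $\Pi_{N+2}(\mu,\nu)$ consists of the processes under which $x_0$ has law $\mu$ and $x_1$ has law $\nu$.

Iterative Markovian Fitting (IMF) was introduced in \cite{Peluchetti,DSBM} and adapted to discrete time in \cite{ASBM}. It starts from $p_0=q(y|x_0,x_1)\eta(x_0,x_1)$, where $\eta$ is any coupling of $\mu$ and $\nu$, and alternates a \textbf{Markov} and a \textbf{reciprocal} step:
\begin{equation}\label{imf}
p_{k+\frac12}=p_k(x_0)\prod_{n=0}^{N}p_k(x_{t_{n+1}}|x_{t_n}),\qquad
p_{k+1}=q(y|x_0,x_1)\,p_{k+\frac12}(x_0,x_1).
\end{equation}

Convergence to $p^*$ in this setting is \cite[Corollary 3.2]{CSBM}. Sokolov and Korotin \cite{SK} obtained an exponential rate. They bound the iterates uniformly from below and apply the analysis of block coordinate descent \cite{BT}, which involves strong convexity, a Lipschitz gradient and orthogonal projections. The contraction estimates of \cite{GCD} concern a different setting: diffusions with strongly or weakly log-concave marginals and a long time horizon. In this note we prove the theorem of \cite{SK}, with a better rate, by \textbf{comparing each IMF step with one explicit process}. As in \cite{SK}, put $\varepsilon_q:=\min q(y|x_0,x_1)$, $\varepsilon_\mu:=\min\mu$, $\varepsilon_\nu:=\min\nu$ and $m:=\varepsilon_q^{N+2}\varepsilon_\mu\varepsilon_\nu$.

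\begin{theorem}\label{main}
For every $k\geq1$,
\[
KL(p_k\|p^*)\leq\bigl(1-|\mathcal{X}|^N\varepsilon_q\bigr)^{k}KL(p_0\|p^*)\leq\Bigl(1-\frac{m^3}{4}\Bigr)^{k-1}KL(p_0\|p^*).
\]
\end{theorem}

The outer bound is \cite[Theorem 1]{SK}; the sharper factor does not depend on $\mu$ or $\nu$. Lemma~\ref{compare} below is essentially known (\cite[Lemma 1]{SK}, cf.\ \cite[Lemma 6]{DSBM}), and we reprove it. Lemma~\ref{competitor} is the new step. It combines a cancellation of marginals, which also occurs in the proof of \cite[Lemma 3]{SK}, with Doeblin's splitting of a kernel, a standard way to contract $KL$ \cite[Remark 3.2]{Raginsky}.

Our tool is the log-sum inequality, that is, Jensen's inequality for $s\ln s$:
\begin{equation}\label{logsum}
\Bigl(\sum_i a_i\Bigr)\ln\frac{\sum_i a_i}{\sum_i c_i}\leq\sum_i a_i\ln\frac{a_i}{c_i},\qquad a_i,c_i\geq0,
\end{equation}
where terms with zero numerator count as zero. In particular, $KL\geq0$.

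Write $b:=q(y|x_0,x_1)$, $\pi_k:=p_k(x_0,x_1)$ and $\pi^*:=p^*(x_0,x_1)$. Call $(x_{t_n},x_{t_{n+1}})$, $0\leq n\leq N$, the \emph{adjacent pairs}, and write $r\sim p$ if every adjacent pair has the same law under $r$ as under $p$. Since $N\geq1$, \emph{every adjacent pair omits $x_0$ or $x_1$}. We recall two standard facts, with their proofs.

(i) \emph{$p^*>0$ and $\ln p^*=\ln q+\varphi(x_0)+\psi(x_1)$ for some $\varphi,\psi$; hence $p^*=b\pi^*$.} If $p^*$ had a zero, the objective in \eqref{bridge} would have derivative $-\infty$ at $p^*$ in the direction of the positive feasible process $b\,\mu(x_0)\nu(x_1)$. So $p^*>0$, and the formula is the Lagrange multiplier rule.

(ii) \emph{$\pi_k$ has marginals $\mu,\nu$, and $p_{k+\frac12}$ is positive with $p_{k+\frac12}\sim p_k$.} Suppose $\pi_k$ has these marginals, as $\pi_0=\eta$ does. Summing $p_k=b\pi_k\geq\varepsilon_q\pi_k$ over an omitted endpoint shows that the adjacent pairs have positive laws, so $p_{k+\frac12}$ is well defined and positive. It has the initial law and the one-step transitions of $p_k$, so $p_{k+\frac12}\sim p_k$ by induction on $n$. In particular, $\pi_{k+1}$ again has marginals $\mu,\nu$.

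\begin{lemma}\label{compare}
Every process $r\sim p_k$ satisfies $KL(\pi_{k+1}\|\pi^*)\leq KL(r\|p^*)$.
\end{lemma}
\begin{proof}
By \eqref{imf}, (i) and the Markov property of $q$, the function $g:=\ln(p_{k+\frac12}/p^*)$ is a sum of functions of adjacent pairs. Since $r\sim p_k\sim p_{k+\frac12}$, it has the same mean under $r$ as under $p_{k+\frac12}$. Applying \eqref{logsum} to the sum over $y$ for each $(x_0,x_1)$, we get
\[
KL(\pi_{k+1}\|\pi^*)\leq\sum p_{k+\frac12}\,g=\sum r\,g=KL(r\|p^*)-KL(r\|p_{k+\frac12}),
\]
and the subtracted term is nonnegative.
\end{proof}

\begin{lemma}\label{competitor}
The function $r:=(b-\varepsilon_q)\pi_k+\varepsilon_q\pi^*$ on $\mathcal{X}^{N+2}$ is a process, $r\sim p_k$, and
\[
KL(r\|p^*)\leq\bigl(1-|\mathcal{X}|^N\varepsilon_q\bigr)KL(\pi_k\|\pi^*).
\]
\end{lemma}
\begin{proof}
We have $r\geq0$ because $b\geq\varepsilon_q$. The couplings $\pi^*$ and $\pi_k$ have the same marginals, so $r-p_k=\varepsilon_q(\pi^*-\pi_k)$ vanishes when summed over $x_0$ alone or over $x_1$ alone. Thus $r$ has total mass one, and $r\sim p_k$ because every adjacent pair omits $x_0$ or $x_1$.

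Split $p^*=(b-\varepsilon_q)\pi^*+\varepsilon_q\pi^*$ in the same way as $r$. The second summands coincide, so \eqref{logsum} gives, on each trajectory,
\[
r\ln\frac{r}{p^*}\leq(b-\varepsilon_q)\,\pi_k\ln\frac{\pi_k}{\pi^*}.
\]
Sum first over $y$, using $\sum_y(b-\varepsilon_q)=1-|\mathcal{X}|^N\varepsilon_q$, and then over $(x_0,x_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $p_k=b\pi_k$ and $p^*=b\pi^*$, we have $KL(p_k\|p^*)=KL(\pi_k\|\pi^*)$ for all $k\geq0$. The two lemmas therefore give
\[
KL(p_{k+1}\|p^*)\leq\bigl(1-|\mathcal{X}|^N\varepsilon_q\bigr)KL(p_k\|p^*),\qquad k\geq0.
\]
Iterating proves the first inequality. The second follows from
$m^3/4\leq m\leq\varepsilon_q\leq|\mathcal{X}|^N\varepsilon_q\leq\sum_y b=1$.
\end{proof}

\end{document}
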